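\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Curbing free-riding among influencers: worst-equilibrium
information design in generic potential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader (government) who pays influencers to vaccinate faces free-riding when only some of them are needed. Singh and Kavitha asked whether an illusion about the number required can curb it. We answer this by solving a more general problem. A leader commits to a scheme of private messages about a state, and the agents of a finite potential game then play the Bayes--Nash equilibrium that is worst for the leader. We impose two no-tie conditions, which hold for almost every potential once there are two states. We prove that the value the leader can guarantee, up to an arbitrarily small error, is that of a finite linear program. Its constraints say that no joint deviation, within a set of actions closed under best replies, raises the expected potential. The result needs neither strategic complementarities, nor binary actions, nor a state with dominant actions.

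In the vaccination game, any doubt among the influencers about the number required is enough, provided the leader knows that number. When vaccination is neither dominant nor dominated, private messages make exactly the required number vaccinate in every equilibrium, with probability as close to one as desired. A flat incentive arbitrarily close to the one paid when all are required suffices. The schemes are finite, but very large.
\end{abstract}

\section{Introduction}
Voluntary vaccination tends to stop short of eradication, since a person who expects enough others to vaccinate has little reason to do so (\cite{BE}). Singh and Kavitha \cite{SK} study a leader who overcomes this by paying $M$ influencers. In their model the disease is eradicated once $K$ influencers vaccinate, where $K$ depends on the vaccine supply and on the public. Free-riding then reappears among the influencers, who play a threshold public good game (\cite{PR}). It is absent when $K=M$, but the supply policy that vaccinates the fewest people may have $K<M$. The authors close by asking whether the leader could do better by making the influencers believe that all are required.

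Rational influencers cannot be misled systematically, so this is a question of information design (\cite{KG}). It would be easy if the leader could also choose the equilibrium: it would privately ask $K$ influencers to vaccinate. But the influencers may settle on another equilibrium. The real question is what the leader can secure in \emph{every} equilibrium.

For the best equilibrium, the design problem in any finite game is a linear program of obedience constraints (\cite{BM}). For the worst equilibrium, direct recommendations no longer suffice (\cite{MPT,Wh}), and much less is known. Authors in \cite{MOT} solve the problem for binary-action supermodular games with a dominance state, i.e., a state in which the high action is dominant. Authors in \cite{FC1,FC2} compute optimal policies within that class, and \cite{Ho} gives sufficient conditions for other games. These constructions start from types with a dominant action and spread it by iterated dominance, as in \cite{Ru,CvD}. Vaccination decisions, however, are substitutes. Moreover, if $K<M$ for sure and the net cost of the vaccine lies strictly between zero and the cost of infection, no scheme makes any action dominated.

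We solve the worst-equilibrium problem for all finite potential games that satisfy two no-tie conditions. Call a product set of actions \emph{closed} if it contains a best reply to every belief concentrated on it. Under any scheme, maximizing the expected potential within a closed set gives an equilibrium. Our main step shows that, up to an arbitrarily small error, \emph{the leader can remove every equilibrium outcome except mixtures of these} (theorem \ref{thm_select}). This leads to a finite linear program (theorem \ref{thm_main}). When there is no proper closed set, an outcome can be guaranteed if and only if no \emph{joint} deviation from it raises the expected potential (corollary \ref{cor_irr}). To our knowledge, this is the first characterization for potential games that requires neither complementarities nor dominance states. Unlike \cite{MOT}, it does not cover games without a potential, and implementation is approximate.

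The question of \cite{SK} then has a sharp answer. If $K$ is commonly known, messages cannot remove the free-riding equilibrium. If $K$ can take two values, however unlikely one of them is, a leader who knows $K$ can remove it. Under the side-effect model of \cite{SK} and a sufficiently demanding eradication target, the cost is then strictly below the cost for $K=M$ (theorem \ref{thm_vac}). A doubt between $k$ and $k+1$ is already enough.

Several ingredients are borrowed. That potential maximizers survive every information structure is the idea of \cite{Ui}; see also \cite{MU}. Their selection by noisy signals is known for supermodular games (\cite{FMP,OT}). Comparing a profile with its translate through a potential is the method of \cite{YJNP} for monotone recursions in coding theory. Closed sets are a variant of the notions in \cite{KS,BW,Vo}, and our constraints extend the coalitional obedience of \cite{MOT}. What we add is a translation estimate that needs no monotonicity, and a way to start it when the leader cannot force the action of any type.

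Section \ref{sec_prob} states the problem. Sections \ref{sec_game} and \ref{sec_lead} treat the game among the agents and the leader's optimization. Section \ref{sec_vac} returns to the influencers, and section \ref{sec_num} gives a numerical example. The longer proofs are in the appendices.

\section{Problem statement}\label{sec_prob}
We take the public layer of \cite{SK} as given: the supply policy fixes a threshold $K\in\{1,\dots,M\}$, and the disease is eradicated if and only if at least $K$ influencers vaccinate. We add one feature. The leader knows $K$, the influencers have only a prior on it, and the leader can send them private messages. This is an instance of the following problem.

\head{Agents and state:} There are $M\ge2$ agents with finite action sets $A_i$, and $A:=\prod_iA_i$. A state $\omega$ is drawn from a finite set $\Omega$ according to a prior $\mu$ with full support. Agent $i$ maximizes the expectation of $u_i(\omega,a)$. Throughout, the game has a weighted potential (\cite{MS}):
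\begin{itemize}
\item[\textbf{A.}1] There are a function $\phi$ and constants $\varrho_i>0$ such that, for all $i,\omega,a,a_i'$,
\[
u_i(\omega,a_i',a_{-i})-u_i(\omega,a)=\varrho_i\,[\phi(\omega,a_i',a_{-i})-\phi(\omega,a)].
\]
\end{itemize}
We extend $\phi$ multilinearly to mixed actions. Distances between probability distributions are in total variation.

\head{Schemes:} A \emph{scheme} is a probability distribution $p$ on $\Omega\times\prod_i\T_i$, where the message sets $\T_i$ are finite or countable. It is a scheme \emph{for $\mu$} if its marginal on $\Omega$ is $\mu$. The leader publicly commits to a scheme for $\mu$. Agent $i$ sees only its own message $t_i$ and plays $\sigma_i(t_i)\in\Delta(A_i)$. \emph{Equilibrium} means Bayes--Nash equilibrium, which may be mixed or asymmetric. By \textbf{A.}1, $\sigma$ is an equilibrium if and only if no single agent can raise $E_p[\phi(\omega,\sigma(t))]$. The \emph{outcome} of $\sigma$ is the joint law of $(\omega,a)$.

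\begin{definition}[Guarantee]
A set $\mathcal K$ of outcomes \emph{can be guaranteed} if for every $\epsilon>0$ there is a scheme for $\mu$ whose equilibrium outcomes are all within $\epsilon$ of $\mathcal K$.
\end{definition}

We wish to find the closed convex sets that can be guaranteed. For an objective $f(\omega,a)$, we also seek the value
\begin{equation}\label{eq_val}
\mathrm{Val}(f):=\sup_{p\text{ for }\mu}\ \ \inf_{\sigma\text{ equilibrium of }p}E[f(\omega,a)].
\end{equation}
We begin with the equilibria that the leader can and cannot remove.

\section{Game among Agents}\label{sec_game}
A \emph{belief} is a finitely supported probability distribution. Best replies of agent $i$ are always computed over all of $A_i$.

\begin{definition}[Closed block]
A nonempty set $B=\prod_iB_i\subseteq A$ is a \emph{closed block} if, for every $i$ and every belief on $\Omega\times B_{-i}$, the set $B_i$ contains a best reply. We write $\B$ for the collection of closed blocks. It contains $A$.
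\end{definition}

Let $B\in\B$ and fix a scheme. A pure profile that maximizes the expected potential among $B$-valued pure profiles is an equilibrium. Indeed, each message is answered by the best action in $B_i$, and $B_i$ contains a best reply. The leader cannot avoid these equilibria. Nor can it remove a mixed profile that is an equilibrium in every state, since the agents can play it and ignore their messages. The following assumption excludes such profiles unless they are pure.
\begin{itemize}
\item[\textbf{A.}2] For every $x\in\prod_i\Delta(A_i)$ that is not pure, there are an agent $i$, actions $a_i,a_i'$ in the support of $x_i$, and a state $\omega$ with $\phi(\omega,a_i,x_{-i})\ne\phi(\omega,a_i',x_{-i})$.
\end{itemize}
Applied to profiles in which only one agent mixes, \textbf{A.}2 gives
\begin{equation}\label{eq_sep}
\phi(\cdot,a_i,a_{-i})=\phi(\cdot,a_i',a_{-i})\quad\Longrightarrow\quad a_i=a_i'.
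\end{equation}

Now fix a finite scheme $q$, which represents what the leader would like to tell the agents. Let $R_i$ be the set of messages that $q$ sends to $i$ with positive probability. For a profile $x$, with $x_i:R_i\to\Delta(A_i)$, let $\Phi(x):=E_q[\phi(\omega,x(r))]$.

\begin{definition}[Regular scheme]\label{def_reg}
The scheme $q$ is \emph{regular} if, for every $B\in\B$: i) exactly one profile $x^B$ maximizes $\Phi$ among the $B$-valued pure profiles, and ii) every unilateral change from $x^B$, inside or outside $B$, strictly lowers $\Phi$. We write $o^B$ for the outcome of $x^B$.
\end{definition}

Our aim is to replace $q$ by a scheme under which only the outcomes $o^B$ survive. We first give a test for being near one of them. A \emph{family} $X=(X_i)_i$ consists of nonempty compact sets $X_i\subseteq\Delta(A_i)$. It is \emph{$\alpha$-closed} if, for every $i$ and every belief on $\Omega\times X_{-i}$, some element of $X_i$ has expected potential within $\alpha$ of that of a best reply. Let $v(X)$ be the maximum of $\Phi$ over $X$-valued profiles. We have the following (proof in appendix \ref{app_a}).

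\begin{lemma}\label{lem_test}
Assume \textbf{A.}1--2 and let $q$ be regular. For every $\epsilon>0$ there is $\alpha>0$ with this property. If $X$ is $\alpha$-closed, $x$ is $X$-valued and $\Phi(x)\ge v(X)-\alpha$, then the outcome of $x$ is within $\epsilon$ of $o^B$ for some $B\in\B$.
\end{lemma}

We will apply the test to the mixed actions that an equilibrium actually uses. Two devices supply its two hypotheses. \emph{Observers} are rare messages with prescribed beliefs, and they make the family nearly closed. \emph{Ladders} make the play nearly maximize $\Phi$ within the family.

\head{Construction of a ladder:} Suppose finite sets $\T_i$ of \emph{old} messages are given. A \emph{code} is a tuple $e=(e_i)_i$ of maps $e_i:R_i\to\T_i$. Given a profile $\sigma$, let $\sigma\circ e$ be the profile of $q$ in which $i$ answers $r_i$ with $\sigma_i(e_i(r_i))$. The leader does not know how the old messages will be answered, so it does not know which code is best. It therefore uses all the codes $e^1,\dots,e^D$, each on its own coordinate.

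Fix an integer $L\ge2$, and put $\lambda:=L^{-3/2}$ and $N:=L^2$. Let $w_s:=w_0(1-\lambda)^s$ for $0\le s\le N$, with $w_0$ chosen so that these sum to one. Since $(1-\lambda)^N\le e^{-\sqrt L}<1/2$, we have $\lambda\le w_0\le2\lambda$. Draw independently
\[
(\omega,r)\sim q,\qquad S_d\sim w,\qquad V_{i,d}\text{ uniform on }\{0,\dots,L-1\}\qquad(i\le M,\ d\le D).
\]
Put $y_{i,d}:=S_d-V_{i,d}$ and $y_i:=(y_{i,d})_{d\le D}$. Agent $i$ is sent
\begin{equation}\label{eq_msg}
t_i(r_i,y_i):=\begin{cases}
\text{the new message }(r_i,y_i)&\text{if no coordinate of $y_i$ is negative},\\
\text{the old message }e^d_i(r_i)&\text{if $d$ is the first negative coordinate of $y_i$.}
\end{cases}
\end{equation}
An old message is sent only if some $S_d<L$, which has probability at most $DLw_0\le2D/\sqrt L$. Although old messages are rare, play in the ladder must do almost as well as the best code (proof in appendix \ref{app_a}).

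\begin{lemma}[Ladder]\label{lem_ladder}
Let $0\le\phi\le1$. Suppose that under $\sigma$ no agent can raise the expected potential in the ladder by more than $\tau$ by changing its answers to new messages only. Then the expected potential in the ladder is at least
\[
\max_{d\le D}\Phi(\sigma\circ e^d)-\frac{M\tau}{w_0}-\frac{c_D}{\sqrt L},\qquad\text{where }c_D:=2(M+1)D+M^2+1 .
\]
\end{lemma}

We now add observers and ladders in rounds. Each round draws so lightly on the earlier messages that it barely changes their incentives.

\begin{algo}[Construction of a scheme from $q$ and $\kappa\in(0,1)$]\label{alg}
Let $n_i$ be the largest number of points of $\Delta(A_i)$ that are pairwise more than $\kappa$ apart, and let $H:=\lceil\sum_in_i/\kappa\rceil$. Start with the zero measure, $\T_i^0:=\{*\}$ and $\eta_0:=\kappa/2$. For $m=0,\dots,H-1$:
\begin{enumerate}
\item \emph{Observers.} For each $i$, choose a finite $\kappa$-net of the beliefs on $\Omega\times\T^m_{-i}$. For each $\beta$ in the net, create a new message $t_{i,\beta}$ and put mass $b_m\beta(\omega,t_{-i})$ on $(\omega,t_{i,\beta},t_{-i})$. Choose $b_m>0$ so that this step adds total mass at most $\eta_m/2$.
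\item \emph{Ladder.} Add, with total mass one, a ladder over the old messages $\T^m_i$, with fresh names for its new messages. Choose $L$ so that $2D/\sqrt L\le\eta_m/2$ and $c_D/\sqrt L\le\kappa$.
\item Let $\T_i^{m+1}$ consist of $\T_i^m$ and the new messages of $i$. With the $w_0$ of this round, put $\eta_{m+1}:=\frac12\min\{\eta_m,\ \kappa b_m,\ \kappa w_0/M\}$.
\end{enumerate}
Finally, normalize the total mass to one.
\end{algo}

This gives our first main result (proof in appendix \ref{app_a}).

\begin{theorem}[Surviving equilibria]\label{thm_select}
Let $q$ be a finite scheme for $\mu$. There are finite schemes $p_1,p_2,\dots$ for $\mu$, depending only on $q$ and the action sets, with the following property. In every game that satisfies \textbf{A.}1--2 and for which $q$ is regular,
\[
\sup_{\sigma\text{ equilibrium of }p_l}\mathrm{dist}\Big(\text{outcome of }\sigma,\ \mathrm{conv}\{o^B:B\in\B\}\Big)\longrightarrow0\quad\text{as }l\to\infty.
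\]
\end{theorem}

\noindent\textbf{Remarks:} i) The schemes do not depend on the payoffs, although the rate of convergence does. We use this in section \ref{sec_vac}.

ii) We do not claim that $p_l$ has a unique equilibrium. The theorem controls the outcomes of all its equilibria.

\subsubsection*{Summary of the game among agents}
\begin{itemize}
\item Under any scheme, each closed block carries an equilibrium.
\item Starting from a regular scheme, theorem \ref{thm_select} removes in the limit all outcomes other than mixtures of these.
\end{itemize}

\section{Leader's Optimization}\label{sec_lead}
For theorem \ref{thm_select} to solve the leader's problem, regular schemes must be dense. This can fail if a closed block has an exact copy, so we assume the following.
\begin{itemize}
\item[\textbf{A.}3] If $B\in\B$ and maps $h_i:B_i\to A_i$ satisfy $\phi(\omega,h_1(a_1),\dots,h_M(a_M))=\phi(\omega,a)$ for all $\omega$ and all $a\in B$, then $h_i(a_i)=a_i$ for all $i$ and $a_i\in B_i$.
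\end{itemize}
The two no-tie conditions are mild (proof in appendix \ref{app_b}).

\begin{lemma}\label{lem_generic}
i) If $|\Omega|\ge2$, then \textbf{A.}2--3 hold for Lebesgue-almost every $\phi\in\mathbb R^{\Omega\times A}$.
ii) They hold if actions are binary and there is a state in which every agent has a strictly dominant action.
iii) If $\B=\{A\}$, then \textbf{A.}2 implies \textbf{A.}3.
\end{lemma}

The leader does not know in which closed block the agents will play, so it prepares one recommendation for each. A \emph{list} for agent $i$ is an element $r_i=(r_i^B)_{B\in\B}$ of $\R_i:=\prod_{B\in\B}B_i$. A \emph{plan} is a distribution $\zeta$ on $\Omega\times\prod_i\R_i$. We write $r^B:=(r_i^B)_i$, and $o^B(\zeta)$ for the law of $(\omega,r^B)$.

\begin{definition}[Joint obedience]
A plan $\zeta$ is \emph{jointly obedient} if, for every $B\in\B$ and all maps $d_i:\R_i\to B_i$,
\begin{equation}\label{eq_jo}
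\sum_{\omega,r}\zeta(\omega,r)\Big[\phi(\omega,r^B)-\phi\big(\omega,d_1(r_1),\dots,d_M(r_M)\big)\Big]\ge0 .
\end{equation}
\end{definition}

Some lists are useless to a leader facing the worst equilibrium, for example those that are obeyed only out of indifference. Call a plan \emph{strict} if, viewed as a scheme, it is regular with $x^B_i(r_i)=r_i^B$. Call a list \emph{essential} if some strict plan, with any marginal on $\Omega$, sends it with positive probability. Once the sets of lists sent are fixed, strictness is a finite system of strict linear inequalities. So the essential lists are found by finitely many linear programs, and they depend on neither $\mu$ nor $f$. Define the polytope
\[
\Pl:=\{\zeta:\ \zeta\text{ is jointly obedient, has marginal $\mu$ on $\Omega$, and sends only essential lists}\}.
\]
We can now state the central result (proof in appendix \ref{app_b}).

\begin{theorem}[Worst-equilibrium design]\label{thm_main}
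Assume \textbf{A.}1--3.
\begin{enumerate}
\item[i)] For every finite or countable scheme $p$ for $\mu$, there is $\zeta\in\Pl$ such that every $o^B(\zeta)$, $B\in\B$, is an equilibrium outcome of $p$.
\item[ii)] For every $\zeta\in\Pl$ and $\epsilon>0$, there is a finite scheme for $\mu$ whose equilibrium outcomes are all within $\epsilon$ of $\mathrm{conv}\{o^B(\zeta):B\in\B\}$.
\item[iii)] A closed convex set $\mathcal K$ can be guaranteed if and only if some $\zeta\in\Pl$ has $o^B(\zeta)\in\mathcal K$ for all $B\in\B$. Further, \eqref{eq_val} is the value of a finite linear program:
\[
\mathrm{Val}(f)=\max_{\zeta\in\Pl}\ \min_{B\in\B}\ \sum_{\omega,r}\zeta(\omega,r)f(\omega,r^B).
\]
\end{enumerate}
\end{theorem}

Without proper closed blocks, the lists disappear (proof in appendix \ref{app_b}).

\begin{cor}\label{cor_irr}
Assume \textbf{A.}1--2 and $\B=\{A\}$. A single outcome $o$ with marginal $\mu$ on $\Omega$ can be guaranteed if and only if, for all maps $d_i:A_i\to A_i$,
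\begin{equation}\label{eq_irr}
\sum_{\omega,a}o(\omega,a)\Big[\phi(\omega,a)-\phi\big(\omega,d_1(a_1),\dots,d_M(a_M)\big)\Big]\ge0 .
\end{equation}
Finite schemes suffice, and $\mathrm{Val}(f)$ is the maximum of $E_o[f]$ over these outcomes.
\end{cor}

\noindent\textbf{Remarks:} i) The obedience constraints of \cite{BM} are the instances of \eqref{eq_irr} in which one agent deviates. So, in the setting of the corollary, passing from the best equilibrium to the worst amounts exactly to adding the joint deviations.

ii) In the same setting, any outcome that maximizes $\phi$ state by state can be guaranteed. The states may have arbitrarily unequal probabilities.

\subsubsection*{Summary of the leader's optimization}
\begin{itemize}
\item Under \textbf{A.}1--3, theorem \ref{thm_main} reduces the leader's problem to a finite linear program.
\item By lemma \ref{lem_generic}, this covers almost every potential with at least two states.
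\end{itemize}

\section{Illusion among Influencers}\label{sec_vac}
The state is now the threshold $K$, and $\Omega\subseteq\{1,\dots,M\}$ is the set of its possible values. We say that \emph{there is doubt} if $|\Omega|\ge2$.

\subsection{One decision day}
Let $a_i=1$ if influencer $i$ vaccinates and $a_i=0$ otherwise, and let $Z:=\sum_ia_i$. We measure costs in units of the cost of infection. Vaccination costs $\gamma_i$, net of the incentive. An influencer who abstains pays $1$ if $Z<K$, and nothing otherwise. The gain from vaccinating is $\mathbf 1\{\sum_{j\ne i}a_j<K\}-\gamma_i$. Thus \textbf{A.}1 holds with
\begin{equation}\label{eq_pot}
\phi(K,a)=\min\{Z,K\}-\sum_i\gamma_ia_i .
\end{equation}
This potential is not generic, so we check the assumptions directly (proof in appendix \ref{app_c}). Let $q^\circ$ be the scheme that, given $K$, sends the message $1$ to a uniformly chosen set of $K$ influencers and the message $0$ to the rest.

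\begin{lemma}\label{lem_vac}
Suppose there is doubt and $0<\gamma_i<1$ for all $i$. Then \textbf{A.}2 holds and $\B=\{A\}$. If the $\gamma_i$ are equal, then $q^\circ$ is regular, with $x^A_i(r_i)=r_i$.
\end{lemma}

Thus corollary \ref{cor_irr} describes all the outcomes that the leader can guarantee. In each state, \eqref{eq_pot} is maximized when $K$ influencers with the smallest $\gamma_i$ vaccinate. Hence:

\begin{cor}\label{cor_one}
If there is doubt and $0<\gamma_i<1$ for all $i$, the leader can guarantee that exactly $K$ influencers vaccinate, and that they are ones with the smallest $\gamma_i$.
\end{cor}

Almost always, then, each influencer who vaccinates is indispensable, just as when all are required. Nobody is deceived, since the scheme is known to all. Note also that if $M\notin\Omega$, vaccinating is the best reply when the others abstain, and abstaining is the best reply when they vaccinate. So the corollary holds although iterated dominance removes nothing under any scheme.

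\subsection{The stochastic game}
We now take the game of \cite{SK}, with identical influencers and decision days $1,\dots,T-1$. On each day the influencers see who has vaccinated, and the side-effect data so far. One who vaccinates pays $C_v$ and bears the side-effect cost $(c+\bar\xi_2+\dots+\bar\xi_T)/T$. Here $c$ is the initial estimate and $\bar\xi_t$ is revealed on day $t$. One who never vaccinates pays the infection cost $C_I>0$ if the final count $Z$ is below $K$. We keep the assumption of \cite{SK} on the data:
\begin{itemize}
\item[\textbf{A.}4] $T\ge3$. The $\bar\xi_t$ are i.i.d.\ with finite mean, and independent of $K$ and the messages. Their law has a possible atom at $0$, of mass less than one, and otherwise a density with support $[0,\infty)$.
\end{itemize}
Let $\Gamma$ be the expected side-effect cost given the data up to day $T-1$. Its support is $[\underline\Gamma,\infty)$, where $\underline\Gamma:=(c+E[\bar\xi_2])/T$, and its only possible atom is $\underline\Gamma$.

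A \emph{policy} of the leader consists of a flat incentive $g\ge0$, paid to everyone who vaccinates, and a finite scheme for $\mu$, whose messages are sent before any decision. The leader need not see the data. Put $\gamma_g:=(C_v+\Gamma-g)/C_I$. With a flat incentive, the wait-and-watch behaviour of \cite{SK} is forced (proof in appendix \ref{app_c}).

\begin{lemma}\label{lem_wait}
Assume \textbf{A.}4 and fix a policy. A profile is an equilibrium of the stochastic game if and only if, almost surely, nobody vaccinates before day $T-1$ and the play on that day, given the data, is an equilibrium of the one-day game with all $\gamma_i=\gamma_g$.
\end{lemma}

Call a policy \emph{reliable} if $P(Z<K)\le\delta$ in every equilibrium. Its \emph{cost} is the supremum of $gE[Z]$ over its equilibria. Let $U^\circ$ be the infimum of the costs of reliable policies. We consider
\begin{equation}\label{eq_delta}
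0<\delta<P\big(\Gamma>\max\{\underline\Gamma,\,C_I-C_v\}\big).
\end{equation}
Then a unique $g^*$ solves $P(\gamma_{g^*}\ge1)=\delta$, and $g^*>0$. As in \cite{SK}, let $U_k^*$ be the least incentive cost that meets the target $\delta$ when $K=k$ is commonly known and the symmetric wait-and-watch equilibrium is played. For $k=M$ the optimal incentive is $g^*$, and $U_M^*=Mg^*(1-\delta)$. Finally, define
\[
U(z,g):=g\,\big[\,z\,P(0<\gamma_g<1)+M\,P(\gamma_g\le0)\,\big].
\]
We have the following (proof in appendix \ref{app_c}).

\begin{theorem}[Value of doubt]\label{thm_vac}
Assume \textbf{A.}4 and \eqref{eq_delta}, and let $k:=\min\Omega$.
\begin{enumerate}
\item[i)] If there is no doubt, then $U^\circ\ge U_k^*$.
\item[ii)] If there is doubt, then
\[
U(k,g^*)\ \le\ U^\circ\ \le\ U(E[K],g^*)\ <\ U_M^* .
\]
The upper bound is obtained with incentives arbitrarily close to $g^*$.
\end{enumerate}
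\end{theorem}

The two bounds in (ii) differ by at most $g^*M\,P(K\ne k)$. So $U(k,g^*)$ is the exact limit of the optimal cost as the doubt about $K=k$ vanishes. The leader can also create the doubt itself.

\begin{cor}\label{cor_supply}
Assume \textbf{A.}4 and \eqref{eq_delta}, and fix a supply policy with threshold $k<M$. Suppose the leader can commit to a concealed lottery between this supply and one too low for eradication. Then it can use the given supply with probability arbitrarily close to one, and eradicate with probability at least $1-\delta$ in every equilibrium, at a cost below $U_M^*$.
\end{cor}
\noindent\textbf{Proof:} Use the low supply with probability $\eta\in(0,\delta)$. Under it an influencer who abstains pays $C_I$ for sure, so the payoffs are those of $K=M$. Apply theorem \ref{thm_vac}(ii) with $\Omega=\{k,M\}$ and with $\delta-\eta$ in place of $\delta$. The corresponding incentive decreases to $g^*$ as $\eta\to0$. Hence the upper bound tends to $U(k,g^*)<U_M^*$. \eop

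\medskip
The supply in the corollary may be a vaccine-optimal one of \cite{SK}. A leader with these instruments therefore need not choose between vaccine-optimality and the incentive cost $U_M^*$.

\subsubsection*{Summary of the illusion among influencers}
\begin{itemize}
\item Without doubt, the free-riding equilibrium survives every scheme.
\item With any doubt, the leader pays about the incentive for $K=M$. When $0<\gamma_g<1$, it almost always pays exactly $K$ influencers.
\end{itemize}

\section{Numerical observations}\label{sec_num}
Take one decision day with known side-effects, and let $M=40$, $C_v+\Gamma=6$ and $C_I=5$. Then $0<\gamma_g<1$ exactly when $1<g<6$. If $K=1$ is commonly known, the formulas of \cite{SK} give the incentive $g=6-5\delta^{39/40}$ and the cost $40g(1-\delta^{1/40})$. With doubt, corollary \ref{cor_one} applies to any $g$ slightly above $1$, so costs arbitrarily close to $E[K]$ are achievable. Table \ref{tab} compares these values. A one percent doubt between $K=1$ and $K=2$ removes most of the cost.

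\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Prior of the influencers & $\delta=0.1$ & $\delta=0.01$ & $\delta=0.001$\\ \hline
$K=40$ for sure & 40 & 40 & 40\\
$K=1$ for sure & 12.24 & 25.86 & 38.03\\ \hline
$K=1$ with probability $0.99$, else $K=40$ & 1.39 & 1.39 & 1.39\\
$K=1$ with probability $0.99$, else $K=2$ & 1.01 & 1.01 & 1.01\\ \hline
\end{tabular}
\caption{Incentive costs. The first two rows are the optimal values of \cite{SK}. The last two can be approached in every equilibrium using private messages.}\label{tab}
\end{table}

\section*{Conclusions}
In a finite potential game satisfying two generic conditions, what an informed leader can guarantee is described by finitely many joint obedience constraints. Complementarities and dominance states are not needed. For the influencers, any doubt about the number required lets a leader who can commit curb free-riding in every equilibrium.

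These results describe what is possible, and the schemes are far from practical. The number of messages grows exponentially in each round of Algorithm \ref{alg}, and the agents must keep their messages private. The linear program can also be very large. It remains to find how few messages suffice, and to treat influencers of unequal reach, whose game need not have a potential.

\appendix
\section{Proofs for the game among agents}\label{app_a}
A positive affine change of $\phi$ affects neither equilibria nor regularity, so in appendices \ref{app_a} and \ref{app_b} we take $0\le\phi\le1$ whenever we estimate. Moving a distribution by $\kappa$ then changes the expected potential by at most $\kappa$.

\head{Proof of lemma \ref{lem_test}:}
\emph{Step 1: pure best replies.} Let $X$ be $0$-closed, and let $B_i$ be the set of pure actions in $X_i$. We claim that $B_i$ contains a best reply to every belief on $\Omega\times X_{-i}$. In particular, $B\in\B$.

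Call two actions of $i$ equivalent if they give the same potential at every point of $\Omega\times X_{-i}$. Fix a belief $\beta$. Take a finite subset of $\Omega\times X_{-i}$ that contains the support of $\beta$ and, for each inequivalent pair, a point at which the two differ. Among beliefs on this subset, those at which some inequivalent pair ties lie in finitely many proper hyperplane sections. So there is $\beta'$, arbitrarily close to $\beta$, whose pure best replies form a single equivalence class. If $\beta'$ is close enough, they are also best replies to $\beta$. Since $X_i$ contains a best reply to $\beta'$, it contains a best reply to $\beta$ that is supported in one class.

Choose for each agent an element of $X_i$ supported in one class. In the resulting profile, every agent is indifferent on its support in every state. By \textbf{A.}2 the profile is pure. Thus $X$ contains a pure profile, and by \eqref{eq_sep} all classes are singletons. This proves the claim.

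\emph{Step 2: maximizers.} Let $X$ be $0$-closed, and let $x$ be $X$-valued with $\Phi(x)=v(X)$. Put $x^{(0)}:=x$. For $i=1,\dots,M$, obtain $x^{(i)}$ from $x^{(i-1)}$ by replacing the strategy of $i$ with a pure $B_i$-valued best reply, which exists by step 1. These profiles are $X$-valued and $\Phi$ does not decrease along them, so all have $\Phi=v(X)$. Hence $x^{(M)}$ is a maximizer among $B$-valued pure profiles, and $x^{(M)}=x^B$. If $x^{(i)}=x^B$, then $x^{(i-1)}$ differs from $x^B$ in at most one agent and has the same $\Phi$. By definition \ref{def_reg}(ii), it also equals $x^B$. Thus $x=x^B$.

\emph{Step 3: compactness.} Suppose the lemma fails for some $\epsilon$. Take counterexamples $(X^l,x^l)$ with $\alpha=1/l$. Along a subsequence, $X_i^l\to X_i$ in the Hausdorff metric and $x^l\to x$. Every belief on $\Omega\times X_{-i}$ is a limit of beliefs on $\Omega\times X^l_{-i}$, obtained by moving its support points. A limit point of their $1/l$-best replies in $X_i^l$ is a best reply in $X_i$. So $X$ is $0$-closed. Also $x$ is $X$-valued and $v(X^l)\to v(X)$, so $\Phi(x)=v(X)$. By step 2, $x=x^B$ for some $B\in\B$. The outcomes of $x^l$ then converge to $o^B$, a contradiction. \eop

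\head{Proof of lemma \ref{lem_ladder}:} For an integer array $y$ with entries at most $N$, let
\[
F(y):=E_q\Big[\phi\Big(\omega,\big(\sigma_i(t_i(r_i,y_i))\big)_i\Big)\Big]\in[0,1].
\]
Fix $d$. For $J\subseteq\{1,\dots,M\}$, let $y^J$ be the random array $y$ with $y_{i,d}$ lowered by one for each $i\in J$, and let $G(J):=E[F(y^J)]$. The expected potential in the ladder is $G(\emptyset)$. Write $[i]:=\{1,\dots,i\}$.

\emph{Step 1: one agent shifts.} Let agent $i$ answer each new message $(r_i,y_i)$ as $\sigma_i$ answers $t_i(r_i,y_i^{\{i\}})$, and leave its answers to old messages unchanged. By \eqref{eq_msg}, this has the same effect as lowering $y_{i,d}$, except when $y_{i,d}=0$ and another coordinate of $y_i$ is negative. The first event has probability at most $w_0$. The second is independent of it and has probability at most $DLw_0$. Hence
\[
G(\{i\})-G(\emptyset)\le\tau+DLw_0^2 .
\]

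\emph{Step 2: the shifts almost add up.} Let $i\ne j$ lie outside $J$. Condition on all the variables $S$ and $V$ except $V_{i,d}$ and $V_{j,d}$, and write $F(y^J)=\psi(V_{i,d},V_{j,d})$. Lowering $y_{i,d}$ is the same as raising $V_{i,d}$. The mixed second differences of $\psi$ over $\{0,\dots,L-1\}^2$ sum to $\psi(L,L)-\psi(L,0)-\psi(0,L)+\psi(0,0)$. Therefore
\[
\big|G(J\cup\{i,j\})-G(J\cup\{i\})-G(J\cup\{j\})+G(J)\big|\le2/L^2 .
\]
Using this for $j=1,\dots,i-1$ with $J=[j-1]$ gives
$G([i])-G([i-1])\le G(\{i\})-G(\emptyset)+2(i-1)/L^2$. Summing over $i$ and using step 1,
\begin{equation}\label{eq_up}
G([M])-G(\emptyset)\le M\tau+MDLw_0^2+M^2/L^2 .
\end{equation}

\emph{Step 3: all agents shift.} Lowering every $y_{i,d}$ is the same as lowering $S_d$. For $-1\le s\le N$, let $W(s)$ be the expectation of $F(y)$ with $S_d$ replaced by $s$. Since $w_{s+1}=(1-\lambda)w_s$ and $\lambda\le w_0$,
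\begin{align}
G([M])-G(\emptyset)&=\sum_{s=0}^Nw_s\,[W(s-1)-W(s)]\nonumber\\
&=w_0W(-1)-\lambda G(\emptyset)-(1-\lambda)w_NW(N)\nonumber\\
&\ge w_0\big[W(-1)-G(\emptyset)-(1-\lambda)^N\big].\label{eq_low}
\end{align}
If $S_d=-1$ and all other $S_{d'}$ are at least $L$, every agent $i$ receives $e_i^d(r_i)$. So $W(-1)\ge\Phi(\sigma\circ e^d)-DLw_0$. Combining this with \eqref{eq_up} and \eqref{eq_low},
\[
\Phi(\sigma\circ e^d)-G(\emptyset)\le\frac{M\tau}{w_0}+(M+1)DLw_0+\frac{M^2}{L^2w_0}+(1-\lambda)^N .
\]
The result follows from $L^{-3/2}\le w_0\le2L^{-3/2}$ and $(1-\lambda)^N\le e^{-\sqrt L}\le1/\sqrt L$. \eop

\head{Correcting the prior:} Suppose a finite scheme $p$ has marginal $\mu'$ on $\Omega$. Let $\chi\le1$ be the largest number with $\chi\mu'\le\mu$. Take the measure $\chi p$, and on the remaining mass $\mu-\chi\mu'$ send every agent one fresh message. This is a finite scheme for $\mu$. Each of its equilibria restricts to an equilibrium of $p$, and the two outcomes are within $1-\chi$ of each other. Since $\mu$ has full support, $\chi\to1$ as $\mu'\to\mu$.

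\head{Proof of theorem \ref{thm_select}:} Run Algorithm \ref{alg} with a given $\kappa$. It does not use the payoffs. We work with the measure before normalization, which consists of $H$ ladders of mass one and of observers with total mass at most $\kappa$. Let $\sigma$ be any equilibrium, and define the increasing families
\[
X_i^m:=\mathrm{conv}\{\sigma_i(t_i):t_i\in\T_i^m\},\qquad m=0,\dots,H .
\]

\emph{Step 1: incentives in round $m$.} A message created in round $m$ occurs in its own observer piece or ladder. Otherwise it occurs only in later rounds, as an old message. The total mass of later profiles containing an old message is at most
\[
\sum_{m'>m}\eta_{m'}\le2\eta_{m+1}\le\min\{\kappa b_m,\ \kappa w_0/M\}.
\]
A deviation at messages of round $m$ loses at most this amount in later rounds. As $\sigma$ is an equilibrium, it gains at most this amount in round $m$. This has two consequences.

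First, $\sigma_i(t_{i,\beta})\in X_i^{m+1}$ is a $\kappa$-best reply when $(\omega,t_{-i})\sim\beta$ and the others follow $\sigma$.

Second, lemma \ref{lem_ladder} applies with $\tau=\kappa w_0/M$. Since $\Phi$ is affine in each $x_i(r_i)$, its maximum over $X^m$-valued profiles is attained at some $\sigma\circ e^d$. Given $S=(S_d)_d$, the vectors $y_i$ are independent of each other and of $(\omega,r)$. So the outcome in the ladder given $S$ is the outcome under $q$ of the $X^{m+1}$-valued profile
\[
x_i^S(r_i):=E\big[\sigma_i(t_i(r_i,y_i))\,\big|\,S\big].
\]
The lemma therefore gives
\begin{equation}\label{eq_round}
E[\Phi(x^S)]\ge v(X^m)-2\kappa .
\end{equation}

\emph{Step 2: most rounds add little.} Call round $m$ \emph{quiet} if, for every $i$, each point of $X_i^{m+1}$ is within $\kappa$ of $X_i^m$. In any other round, choose an agent $i$ and a point of $X_i^{m+1}$ violating this. The points chosen for the same agent are pairwise more than $\kappa$ apart. So at most $\sum_in_i\le\kappa H$ rounds are not quiet.

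\emph{Step 3: quiet rounds.} Let round $m$ be quiet, and take a belief on $\Omega\times X_{-i}^{m+1}$. Move each opponent's mixed action to a nearest point of $X_j^m$. Expanding these points as convex combinations gives a belief on $\Omega\times\T_{-i}^m$, which we replace by a nearest point of the net. In total, the expected potential of each action of $i$ changes by at most $M\kappa$. By step 1, $X^{m+1}$ is therefore $(2M+1)\kappa$-closed. Quietness also gives $v(X^{m+1})\le v(X^m)+M\kappa$. Hence, by \eqref{eq_round},
\[
E\big[v(X^{m+1})-\Phi(x^S)\big]\le(M+2)\kappa ,
\]
and the integrand is nonnegative.

Fix $\epsilon>0$, take $\alpha$ from lemma \ref{lem_test}, and let $\kappa\le\alpha/(2M+1)$. By Markov's inequality and that lemma, the outcome of $x^S$ is within $\epsilon$ of some $o^B$, except with probability at most $(M+2)\kappa/\alpha$.

\emph{Step 4: conclusion.} After normalization, the observers and the ladders of non-quiet rounds have probability at most $2\kappa$. Distance to a convex set is a convex function. So the outcome of $\sigma$ is within $\epsilon+(M+2)\kappa/\alpha+2\kappa$ of $\mathrm{conv}\{o^B\}$, uniformly in $\sigma$. Each ladder has marginal $\mu$, so the marginal of the scheme is within $\kappa$ of $\mu$. Let $p_l$ be the scheme for $\kappa=1/(l+1)$, with its prior corrected. Letting $l\to\infty$ and then $\epsilon\to0$ proves the theorem. \eop

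\section{Proofs for the leader's optimization}\label{app_b}
\head{Proof of lemma \ref{lem_generic}:} i) Fix supports $Y_i\subseteq A_i$ with $\ell:=\sum_i(|Y_i|-1)\ge1$. The profiles $x$ with exactly these supports form a manifold of dimension $\ell$. Indifference in all states means that $\ell|\Omega|$ payoff differences vanish. The map from $(x,\phi)$ to these differences is a submersion. Indeed, adding to $\phi(\omega,\cdot)$ a function of $a_i$ alone moves the differences of $i$ in state $\omega$ at will, and changes no others. So its zero set is a manifold of dimension $|\Omega||A|+\ell-\ell|\Omega|<|\Omega||A|$, whose projection to the space of potentials is null. Thus \textbf{A.}2 holds almost everywhere. Further, \textbf{A.}3 holds whenever the vectors $\phi(\cdot,a)$, $a\in A$, are distinct.

ii) No agent is indifferent in the given state, so \textbf{A.}2 holds. The dominant profile $\bar a$ lies in every closed block, and it is the unique maximizer of $\phi$ in that state. So any $h$ as in \textbf{A.}3 fixes $\bar a$. Then $\phi(\cdot,h_i(a_i),\bar a_{-i})=\phi(\cdot,a_i,\bar a_{-i})$, and \eqref{eq_sep} gives $h_i(a_i)=a_i$.

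iii) Let $h$ be as in \textbf{A.}3, with $B=A$. By \eqref{eq_sep} each $h_i$ is injective, hence a permutation. Let $x_i$ be uniform on any cycle of $h_i$. Since $x_{-i}$ is invariant under $h_{-i}$, we get $\phi(\cdot,h_i(a_i),x_{-i})=\phi(\cdot,a_i,x_{-i})$. So every agent is indifferent on its cycle in every state. By \textbf{A.}2, all cycles have length one. \eop

\begin{lemma}\label{lem_dense}
Assume \textbf{A.}1--3. For every finite scheme $q$ and every $\kappa>0$, there is a regular scheme, on larger finite message sets, within $\kappa$ of $q$. For this scheme, the product over agents of the sets of actions used by $x^B$ contains a closed block, for every $B\in\B$.
\end{lemma}
\noindent\textbf{Proof:} There are finitely many product subsets of $A$. So, after reducing $\kappa$, any of them that is $3\kappa$-closed as a family is a closed block.

Start from the measure $q$, with its message sets as $\T^0_i$. Add $H:=\sum_i|A_i|$ rounds of observers as in Algorithm \ref{alg}, without ladders, and with $\eta_{m+1}:=\frac12\min\{\eta_m,\kappa b_m\}$. Then add a strictly positive measure on $\Omega\times\prod_i\T_i^H$ of mass less than $\eta_H$. These last measures form an open set. By avoiding finitely many hyperplanes, we can ensure that two pure profiles $\sigma,\sigma'$ have equal total potential only if
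\begin{equation}\label{eq_tie}
\phi(\omega,\sigma(t))=\phi(\omega,\sigma'(t))\quad\text{for all }\omega\text{ and all }t\in\textstyle\prod_i\T_i^H .
\end{equation}
The mass added is at most $\kappa$, so the normalized scheme is within $\kappa$ of $q$.

Fix $B\in\B$, and let $\sigma$ be a maximizer among $B$-valued pure profiles. It is an equilibrium. The sets $Y_i^m:=\sigma_i(\T_i^m)$ increase with $m$, so $Y^m=Y^{m+1}$ for some $m<H$. As in step 1 of the previous proof, the observers of round $m$ play $\kappa$-best replies to a $\kappa$-net of beliefs. So $Y^m$ is $3\kappa$-closed, and hence a closed block.

Let $\sigma'$ be another maximizer, so that \eqref{eq_tie} holds. For each $a_i\in Y_i^m$, choose $t_i$ with $\sigma_i(t_i)=a_i$, and put $h_i(a_i):=\sigma_i'(t_i)$. By \eqref{eq_tie} and \textbf{A.}3, $h_i(a_i)=a_i$. So $\sigma(t)=\sigma'(t)$ for some message profile $t$. Apply \eqref{eq_tie} to $(t_i',t_{-i})$, with $i$ and $t_i'$ arbitrary. Then \eqref{eq_sep} gives $\sigma_i'(t_i')=\sigma_i(t_i')$, so $\sigma'=\sigma$.

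Finally, a pure unilateral change from $\sigma$ cannot raise the potential. It cannot leave it unchanged either, by \eqref{eq_tie} and \eqref{eq_sep}. Mixed changes follow by linearity. \eop

\head{Induced plans:} A regular scheme induces a plan: replace each message $t_i$ by the list $(x_i^B(t_i))_{B\in\B}$. This plan is strict. Indeed, any deviation from the $B$-recommendations at a list that is sent defines a deviation from $x^B$ in the scheme, by the same agents and with the same expected potential.

\head{Proof of theorem \ref{thm_main}:} i) Approximate $p$ by finite schemes and apply lemma \ref{lem_dense}. This gives regular schemes $q_l\to p$ in total variation, on common countable message sets. Let $x_l^B$ be their maximizers. By a diagonal argument, we may assume that for every $B$, $i$ and every message $t_i$ with $p(t_i)>0$, the action $x^B_{l,i}(t_i)$ is eventually constant. Call it $\sigma_i^B(t_i)$. By dominated convergence, the best-reply inequalities of $x_l^B$ at $t_i$ pass to the limit. So each $\sigma^B$ is an equilibrium of $p$.

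Similarly, the plans $\zeta_l$ induced by $q_l$ converge to the law $\zeta$ of $(\omega,(\sigma_i^B(t_i))_{B,i})$ under $p$. Each $\zeta_l$ is strict, so it satisfies \eqref{eq_jo} and sends only essential lists. Both properties pass to the limit, and $\zeta$ has marginal $\mu$. Thus $\zeta\in\Pl$, and $o^B(\zeta)$ is the outcome of $\sigma^B$.

ii) Let $\zeta^*$ be an average of finitely many strict plans that together send all essential lists. For $\epsilon'\in(0,1)$, put $\zeta':=(1-\epsilon')\zeta+\epsilon'\zeta^*$. We claim that $\zeta'$ is strict.

Consider a deviation from the $B$-recommendations that is either $B$-valued and pure, or unilateral. It does not raise the expected potential under any jointly obedient plan. In the first case this is \eqref{eq_jo}, and in the second it follows from \eqref{eq_jo} because $B$ is closed. If the deviation changes the answer to an essential list, it strictly lowers the expected potential under a strict plan that sends this list. This proves the claim.

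The marginal of $\zeta'$ on $\Omega$ has full support. Apply theorem \ref{thm_select} to $q=\zeta'$ with this marginal as the prior, and then correct the prior to $\mu$. As $\epsilon'\to0$, the marginal tends to $\mu$ and $o^B(\zeta')\to o^B(\zeta)$. So a small $\epsilon'$ and a large $l$ give the required scheme.

iii) Sufficiency follows from (ii) and the convexity of $\mathcal K$. For necessity, (i) gives for each $\epsilon$ a plan in $\Pl$ with every $o^B$ within $\epsilon$ of $\mathcal K$. Take a limit point in the compact set $\Pl$. In the formula for $\mathrm{Val}(f)$, part (i) gives ``$\le$'' and part (ii) gives ``$\ge$''. \eop

\head{Proof of corollary \ref{cor_irr}:} By lemma \ref{lem_generic}(iii), \textbf{A.}3 holds. Lists are now actions, plans are outcomes, and \eqref{eq_jo} is \eqref{eq_irr}. For a scheme given by lemma \ref{lem_dense}, the actions used by $x^A$ contain a closed block, which must be $A$. The induced plan is strict, so every action is essential. Now apply theorem \ref{thm_main}. \eop

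\section{Proofs for the influencers' game}\label{app_c}
\head{Proof of lemma \ref{lem_vac}:} Let $k<k'$ be elements of $\Omega$, so that $1\le k\le M-1$.

Suppose influencer $i$ is indifferent in both states against some $x_{-i}$. Let $Y$ be the number of other influencers who vaccinate. Then $P(Y<k)=P(Y<k')=\gamma_i\in(0,1)$. Thus $P(Y=k)=0$, while $Y$ takes values both below and above $k$. This is impossible, because the support of a sum of independent Bernoulli variables is an interval of integers. So \textbf{A.}2 holds.

Let $B\in\B$, and let $a$ maximize $\phi(k,\cdot)$ over $B$. Then $a$ is a pure equilibrium when $K=k$ is known. Exactly $k$ influencers vaccinate in it: with fewer, one who abstains would switch, and with more, one who vaccinates would switch. If $a_i=0$, then vaccinating is the unique best reply to $a_{-i}$ in state $k'$. Hence $1\in B_i$ for all $i$. Abstaining is the unique best reply in state $k$ when all others vaccinate, so also $0\in B_i$ for all $i$. Thus $B=A$.

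Now let all $\gamma_i$ equal $\gamma$. Then $\phi(K,a)\le(1-\gamma)K$, with equality if and only if $Z=K$. So $x_i(r_i)=r_i$ maximizes $\Phi$ under $q^\circ$, and any pure maximizer has $Z=K$ almost surely. Write such a maximizer as $x_i(r_i)=x_i(0)+s_ir_i$. In state $k$, exchanging an influencer who is sent $1$ with one who is sent $0$ must leave $Z$ unchanged. So all $s_i$ have a common value $s$. Then $\sum_ix_i(0)+sK=K$ for both $K=k$ and $K=k'$. This forces $s=1$ and $x_i(0)=0$ for all $i$. The pure maximizer is therefore unique. As $\B=\{A\}$, this gives both parts of definition \ref{def_reg}. \eop

\head{Proof of lemma \ref{lem_wait}:} Let $\mathcal F$ be the information of an influencer on a day $t<T-1$, including its own randomization. Vaccinating on that day has expected cost $C_IE[\gamma_g\mid\mathcal F]$. Instead, it can wait until day $T-1$ and vaccinate if and only if $\gamma_g\le1$. Whatever the others do, this costs at most $C_IE[\min\{\gamma_g,1\}\mid\mathcal F]$. This is strictly smaller, because $\bar\xi_{T-1}$ is unbounded and independent of $\mathcal F$. So in equilibrium, almost surely, nobody vaccinates early.

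The data are independent of $K$ and of the messages. Hence, given the data, the game on day $T-1$ is the one-day game with $\gamma_i=\gamma_g$ under the same scheme. There are finitely many messages and actions. So if play failed to be an equilibrium of that game on a set of data of positive probability, some influencer would have a profitable measurable deviation.

Conversely, take a profile of the stated form. Vaccinating early has the same expected cost as waiting and then vaccinating for sure on day $T-1$, which is not profitable. So the profile is an equilibrium. \eop

\head{Proof of theorem \ref{thm_vac}:} i) By lemma \ref{lem_wait}, ignoring the messages and playing the symmetric wait-and-watch profile is an equilibrium under every policy. A reliable policy must meet the target $\delta$ in this equilibrium, so its cost is at least $U_k^*$.

ii) For $0\le z\le M$, write $U(z,g)=g\,[zP(\gamma_g<1)+(M-z)P(\gamma_g\le0)]$. This is nondecreasing in $g\ge0$. It is right-continuous at $g^*$, since $P(\gamma_{g^*}=1)=0$ by \eqref{eq_delta}.

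\emph{Upper bound.} Let $p_l$ be the schemes that theorem \ref{thm_select} gives for $q^\circ$. They do not depend on $\gamma$. Let $\epsilon_l(\gamma)$ be the largest value of $P(Z\ne K)$ over the equilibria of the one-day game under $p_l$ with all $\gamma_i=\gamma$. The equilibrium correspondence has a closed graph, so $\epsilon_l$ is upper semicontinuous and hence measurable. By lemma \ref{lem_vac} and theorem \ref{thm_select}, $\epsilon_l(\gamma)\to0$ for every $\gamma\in(0,1)$.

Fix $g>g^*$ with $P(\gamma_g=0)=0$, which excludes at most one value of $g$. Then $P(\gamma_g=1)=0$ and $P(\gamma_g>1)<\delta$. By dominated convergence,
\[
\bar\epsilon_l:=E\big[\epsilon_l(\gamma_g)\,\mathbf 1\{0<\gamma_g<1\}\big]\to0 .
\]
Everybody vaccinates if $\gamma_g<0$, and nobody does if $\gamma_g>1$. By lemma \ref{lem_wait}, every equilibrium of the policy $(g,p_l)$ therefore satisfies
\[
P(Z<K)\le P(\gamma_g>1)+\bar\epsilon_l\qquad\text{and}\qquad gE[Z]\le U(E[K],g)+gM\bar\epsilon_l .
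\]
So the policy is reliable for large $l$. Letting $l\to\infty$ and then $g\downarrow g^*$ gives $U^\circ\le U(E[K],g^*)$. This is less than $U(M,g^*)=U_M^*$, because $E[K]<M$ and, by \textbf{A.}4 and \eqref{eq_delta}, $P(0<\gamma_{g^*}<1)>0$.

\emph{Lower bound.} Take any reliable policy, and consider the following profile. Everybody waits until day $T-1$. If $\gamma_g\le0$, all vaccinate. Otherwise they play the first pure profile, in a fixed order, that maximizes the expected potential of the one-day game. By lemma \ref{lem_wait}, this is an equilibrium.

Nobody vaccinates when $\gamma_g>1$, so reliability gives $P(\gamma_g>1)\le\delta$, and hence $g\ge g^*$. Now fix data with $0<\gamma_g<1$. If $k$ fixed influencers always vaccinate and the rest never do, the potential is $(1-\gamma_g)k$ in every state. Since $\phi\le(1-\gamma_g)Z$, the maximizer has $E[Z\mid\text{data}]\ge k$. So the cost of the policy is at least $U(k,g)\ge U(k,g^*)$. \eop

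\begin{thebibliography}{99}
\bibitem{BE} C.~T. Bauch and D.~J.~D. Earn. Vaccination and the theory of games. \emph{Proc. Natl. Acad. Sci. USA} 101 (2004), 13391--13394.
\bibitem{SK} V. Singh and V. Kavitha. Stochastic vaccination game among influencers, leader and public. arXiv:2304.02380 (2023).
\bibitem{PR} T.~R. Palfrey and H. Rosenthal. Participation and the provision of discrete public goods: a strategic analysis. \emph{J. Public Econ.} 24 (1984), 171--193.
\bibitem{KG} E. Kamenica and M. Gentzkow. Bayesian persuasion. \emph{Amer. Econ. Rev.} 101 (2011), 2590--2615.
\bibitem{BM} D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theor. Econ.} 11 (2016), 487--522.
\bibitem{MPT} L. Mathevet, J. Perego and I. Taneva. On information design in games. \emph{J. Polit. Econ.} 128 (2020), 1370--1404.
\bibitem{Wh} M. Whitmeyer. What it is to obey. arXiv:2611.32741 (2026).
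\bibitem{MOT} S. Morris, D. Oyama and S. Takahashi. Implementation via information design in binary-action supermodular games. \emph{Econometrica} 92 (2024), 775--813.
\bibitem{FC1} F. Farhadi and M. Chli. Robust information design for multi-agent systems with complementarities: smallest-equilibrium threshold policies. arXiv:2602.22915 (2026).
\bibitem{FC2} F. Farhadi and M. Chli. Robust network coordination through information: feasibility, optimality, and computation. arXiv:2612.43069, to appear in AAMAS 2027.
\bibitem{Ho} T. Hoshino. Multi-agent persuasion: leveraging strategic uncertainty. \emph{Internat. Econ. Rev.} 63 (2022), 755--776.
\bibitem{Ru} A. Rubinstein. The electronic mail game: strategic behavior under ``almost common knowledge''. \emph{Amer. Econ. Rev.} 79 (1989), 385--391.
\bibitem{CvD} H. Carlsson and E. van Damme. Global games and equilibrium selection. \emph{Econometrica} 61 (1993), 989--1018.
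\bibitem{Ui} T. Ui. Robust equilibria of potential games. \emph{Econometrica} 69 (2001), 1373--1380.
\bibitem{MU} S. Morris and T. Ui. Incomplete information robustness. arXiv:2502.19075 (2025).
\bibitem{FMP} D.~M. Frankel, S. Morris and A. Pauzner. Equilibrium selection in global games with strategic complementarities. \emph{J. Econ. Theory} 108 (2003), 1--44.
\bibitem{OT} D. Oyama and S. Takahashi. Generalized belief operator and robustness in binary-action supermodular games. \emph{Econometrica} 88 (2020), 693--726.
\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P.~S. Nguyen and H.~D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. \emph{IEEE Trans. Inform. Theory} 60 (2014), 6943--6965.
\bibitem{KS} E. Kalai and D. Samet. Persistent equilibria in strategic games. \emph{Internat. J. Game Theory} 13 (1984), 129--144.
\bibitem{BW} K. Basu and J.~W. Weibull. Strategy subsets closed under rational behavior. \emph{Econ. Lett.} 36 (1991), 141--146.
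\bibitem{Vo} M. Voorneveld. Preparation. \emph{Games Econ. Behav.} 48 (2004), 403--414.
\bibitem{MS} D. Monderer and L.~S. Shapley. Potential games. \emph{Games Econ. Behav.} 14 (1996), 124--143.
\end{thebibliography}
\end{document}
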